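# The Wang-Landau Algorithm as Variance Contraction and Its Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Dai and Liu that the Wang-Landau algorithm with a $1/t$ learning rate converges almost surely, with mean squared error $O(1/t)$. The proof follows the variance, across the $N$ energy levels, of the ratio between the estimated and the true density of states. Under the averaged dynamics this variance decays at exactly the rate $2/N$ from every starting point. One scalar recursion then gives stability, almost sure convergence and the rate. Two-state examples show that the conditions we make explicit in stating the theorem cannot be omitted.

## I. Introduction

The Wang-Landau (WL) algorithm [1] estimates the density of states of a physical system by penalizing each energy level whenever a random walker visits it. It is a standard tool in statistical physics and has also been adapted to statistical computing [2]. A common implementation eventually sets the log modification factor to $N/t$, where $N$ is the number of energy levels and $t$ counts the iterations [3].

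Three lines of work on its convergence are relevant here. (i) Idealized sampling. Zhou and Bhatt [4] and Zhou and Su [5] studied an entropy-like measure of error, assuming that each sample is drawn exactly from the current target. (ii) Stochastic approximation. Fort et al. [6, 7] treated Markov chain sampling without truncating the estimates. They prove that the estimates return infinitely often to a compact set, control the noise through a Poisson equation, and then apply the general theory of Andrieu, Moulines and Priouret [8]. (iii) Optimization. Dai and Liu [9] identified the algorithm with stochastic gradient descent. Their Proposition 1 asserts stability, almost sure convergence and a mean squared error of order $1/t$. They follow (ii) for the first two claims and use strong convexity on a compact set for the third.

In this paper we prove all three claims without first confining the estimates. We use a Lyapunov function whose drift is a fixed negative multiple of the function itself on the whole parameter space. What remains is a Taylor expansion and a telescoping sum. We need no recurrence argument, Poisson equation, martingale convergence theorem or general result on stochastic approximation.

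The statement in [9] leaves three points implicit. The compact set must be allowed to depend on the sample path, the constant in the $1/t$ learning rate must be large enough, and the transition kernel must depend regularly on the estimate. The last two conditions hold for the $N/t$ rule and the Metropolis kernel of [9]. We spell out all three points and show that the statement is false if any one is ignored.

Section II states the theorem and explains the argument. Section III contains the counterexamples, and Section IV closes the discussion. The complete proof is in the Supplemental Material that follows.

## II. A Variance Formulation

Consider a configuration space $\mathsf X$ with energy levels $E_1<\dots<E_N$ and a reference probability measure $\nu$. The density of states is $g(E_n)=\nu\{x:E(x)=E_n\}>0$. In [9], $\nu$ is uniform. Put $\Pi=\{u\in\mathbb R^N:\sum_n u_n=0\}$. The quantity to be estimated is the point $u^\star\in\Pi$ given by

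$$u_n^\star=\log g(E_n)-\frac1N\sum_{i=1}^N\log g(E_i).$$

For $u\in\Pi$, let $P_u$ be a Markov kernel with invariant distribution

$$\pi_u(dx)\propto\sum_{n=1}^N e^{-u_n}\,\mathbf 1(E(x)=E_n)\,\nu(dx).$$

Write $R_n(x)=\mathbf 1(E(x)=E_n)-1/N$, so that $R(x)\in\Pi$ and $\|R(x)\|\le1$ in the Euclidean norm. Starting from $u^{(0)}=0$ and any $x_0$, the WL algorithm with its normalization step is

$$x_{t+1}\sim P_{u^{(t)}}(x_t,\cdot),\qquad u^{(t+1)}=u^{(t)}+\eta_{t+1}R(x_{t+1}),\tag{1}$$

where the learning rates $\eta_t\ge0$ are deterministic.

For a signed kernel $K$, let $\|K\|=\sup_x\|K(x,\cdot)\|_{\rm TV}$, where $\|\mu\|_{\rm TV}=\sup_{|q|\le1}|\int q\,d\mu|$. This is the operator norm on bounded functions, so it is submultiplicative. We also regard $\pi_u$ as a kernel that ignores its starting point. The first assumption is that of [9].

**Assumption 1.** For some $\rho\in(0,1)$, we have $\|P_u^k-\pi_u\|\le2(1-\rho)^k$ for all $u\in\Pi$ and $k\ge1$.

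**Assumption 2.** For some $L<\infty$, we have $\|P_u-P_{u'}\|\le L\|u-u'\|$ for all $u,u'\in\Pi$.

Assumption 2 is automatic for the Metropolis step of the WL algorithm, with any fixed symmetric proposal. Indeed, the acceptance probability $\min\{1,e^{u_i-u_j}\}$ is a 1-Lipschitz function of $u_i-u_j$, which gives $L=2\sqrt2$.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold, that $\eta_t\le b/t$ for some constant $b$, and that $\sum_t\eta_t=\infty$.*

1. *Almost sure convergence.*

   *(a) With probability one, the sequence $(u^{(t)})_{t\ge0}$ lies in a compact subset of $\Pi$. In fact, $\mathbb E\sup_t\|u^{(t)}-u^\star\|^3<\infty$.*

   *(b) With probability one, $u^{(t)}\to u^\star$.*

2. *Convergence rate. If $\liminf_t t\eta_t>N/2$, as is the case for $\eta_t=N/t$, then for some constant $C$,*

$$\mathbb E\|u^{(t)}-u^\star\|^2\le C/t\qquad\text{for all }t\ge1.$$

To prove this, we measure the error by the spread of the ratios between the estimated and the true density of states:

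$$w_n=e^{u_n-u_n^\star},\qquad \bar w=\frac1N\sum_{n=1}^N w_n,\qquad W(u)=\sum_{n=1}^N(w_n-\bar w)^2 .$$

The probability of level $n$ under $\pi_u$ is $\pi_u(E_n)=1/(Zw_n)$, where $Z=\sum_i1/w_i$. The mean field $r(u)=\int R\,d\pi_u$ therefore has coordinates

$$r_n(u)=\frac1{Zw_n}-\frac1N .\tag{2}$$

From now on, $C$ is a finite deterministic constant that may change from line to line. It never depends on a time index or on the points $u,u',x$. The argument rests on two facts.

(i) Exact contraction. Along the flow $\dot u=r(u)$, Equation (2) gives $\dot w_n=1/Z-w_n/N$. The nonlinear term $1/Z$ is the same for every level, so each difference $w_i-w_j$ decays at exactly the rate $1/N$.

**Lemma 1.** *For every $u\in\Pi$,*

$$\langle\nabla W(u),r(u)\rangle=-\frac2N\,W(u),\tag{3}$$

$$\|u-u^\star\|^2\le16N^2\,W(u),\tag{4}$$

$$\|\nabla W(u')\|+\|\nabla^2W(u')\|\le C\,(1+W(u))\quad\text{whenever }\|u'-u\|\le b.\tag{5}$$

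(ii) Small bias on average. The walker forgets its past geometrically fast, while the estimate moves by only $O(1/t)$ per step. To quantify this, set

$$m_t=\mathbb E\,W(u^{(t)}),\qquad M_t=1+\max_{0\le s\le t}m_s .$$

Both are finite, since $\|u^{(t)}\|\le\eta_1+\dots+\eta_t$.

**Lemma 2.** *Under the hypotheses of Proposition 1, for every $t\ge0$,*

$$\Big|\mathbb E\big\langle\nabla W(u^{(t)}),\,R(x_{t+1})-r(u^{(t)})\big\rangle\Big|\le\frac{CM_t}{t+1}.$$

Together with Taylor's formula, the two lemmas give a constant $C_0$ such that

$$m_{t+1}\le\Big(1-\frac{2\eta_{t+1}}N\Big)m_t+\frac{C_0}{(t+1)^2}.\tag{6}$$

Summing this inequality leads to part 1 of Proposition 1, and iterating it gives part 2.

Several elements of the argument have precedents. The closest to Equation (3) is the formula of Fort et al. [6, Eq. (3.2)] for the mean field of weights $\theta$ normalized to sum to one. That field is a scalar multiple of $\theta_\star-\theta$, by the same cancellation as above. The scalar, however, tends to zero at the boundary of the simplex. Using the variance $W$ with the normalization $\sum_nu_n=0$ of [9] removes this degeneracy, and to our knowledge this choice is new. The threshold $N/2$ already appears in the central limit theorem of [6].

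The perturbation bound for powers of a kernel used in Lemma 2 is standard in adaptive Markov chain Monte Carlo [10]. The telescoping sum is a finite-horizon relative of the Poisson equation method [11]. It is also related to the backward kernel replacement of Li, Luo and Zhang [12], whose mean square bound is for iterates projected onto a compact set and carries a logarithmic factor. The deductions from Equation (6) are instances of lemmas of Alber, Iusem and Solodov [13] and of Chung [14]. We prove everything that we use.

## III. Illustrations

The following examples explain the form of Proposition 1. They play no role in its proof.

Let $\mathsf X=\{1,2\}$, with $\nu$ uniform and each point its own energy level. Then $N=2$ and $u^\star=0$. Write $z=u_1-u_2$, so that $\|u-u^\star\|^2=z^2/2$. Write also $p_n=\pi_u(E_n)$, so that $p_1-p_2=-\tanh(z/2)$. At step $t$, the variable $z$ rises by $\eta_t$ if $x_t=1$ and falls by $\eta_t$ otherwise.

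(i) *The compact set cannot be deterministic.* Take exact sampling, $P_u=\pi_u$, which satisfies both assumptions. For each $t$, the event $x_1=\dots=x_t=1$ has positive probability. On this event $z_t=\eta_1+\dots+\eta_t$, and these sums are unbounded.

(ii) *The rate can fail at and below the threshold $N/2$.* Keep exact sampling and let $\eta_t=c/t$ with $0<c\le1=N/2$. Since $2z\tanh(z/2)\le z^2$,

$$\mathbb Ez_{t+1}^2\ge(1-\eta_{t+1})\,\mathbb Ez_t^2+\eta_{t+1}^2 .$$

Hence $(t+1)\mathbb Ez_{t+1}^2\ge t\,\mathbb Ez_t^2+c^2/(t+1)$, and $t\,\mathbb Ez_t^2\to\infty$.

(iii) *For arbitrary kernels, Assumption 1 alone does not give convergence to $u^\star$.* Let $\eta_t=2/(t+e)$ and $x_0=2$. Since $e$ is transcendental, the numbers $\eta_t$ are linearly independent over $\mathbb Q$. Let $S$ be the countable set of all sums $\pm\eta_1\pm\dots\pm\eta_{t-1}+\eta_t$ with $t\ge1$. Then $z_t\in S$ exactly when $x_t=1$.

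Define $P_u=(I+\pi_u)/2$ for $z\in S$ and $P_u=\pi_u$ otherwise, where $I$ is the identity kernel. Assumption 1 holds with $\rho=1/2$. Along the run, the walker moves from 1 to 2 with probability $p_2/2$ and from 2 to 1 with probability $p_1$.

These two probabilities define a kernel that is Lipschitz in $u$. Its second eigenvalue is $p_2/2\le1/2$, and its invariant law is proportional to $(2e^{-u_1},e^{-u_2})$. The process is therefore also a WL algorithm for the reference measure $(2/3,1/3)$, and as such it satisfies both assumptions. Proposition 1 gives $z_t\to\log2$ almost surely, whereas the correct value is $0$.

(iv) *The bias is small only on average.* Take $P_u=(I+\pi_u)/2$ for all $u$ and $\eta_t=2/t$. By part 1(b),

$$\|P_{u^{(t)}}(x_t,\cdot)-\pi_{u^{(t)}}\|_{\rm TV}=1-\pi_{u^{(t)}}(\{x_t\})\longrightarrow\tfrac12\quad\text{almost surely}.$$

So the $O(\eta_{t+1})$ bound on the expectation of this distance, as displayed in Lemma 2 of [9], does not hold in general. This is why our Lemma 2 takes the expectation before the absolute value.

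## IV. Conclusion

The averaged WL dynamics shrinks the differences between the ratios $w_n$ at a constant rate, however poor the current estimate is. This makes a separate stability analysis unnecessary, and it explains the threshold $N/2$ as the reciprocal of the decay rate of $W$. We have kept the uniform ergodicity assumption of [9], which is restrictive for local proposals. Since Equation (3) does not involve the kernel, it may also be useful under weaker mixing conditions.

## Supplemental Material

### A. Proof of Lemma 1

We have $\partial W/\partial u_n=2w_n(w_n-\bar w)$. By Equation (2),

$$\langle\nabla W,r\rangle=\frac2Z\sum_n(w_n-\bar w)-\frac2N\sum_nw_n(w_n-\bar w)=0-\frac2N\,W,$$

which is (3).

The coordinates of $v=u-u^\star$ sum to zero, so $\min_nw_n\le1$. Every $w_n$ is within $\sqrt W$ of $\bar w$, and therefore

$$\max_nw_n\le1+2\sqrt{W(u)}.\tag{7}$$

It follows that $v_n\le w_n-1\le2\sqrt W$. Hence $\|v\|\le\sum_n|v_n|=2\sum_n\max(v_n,0)\le4N\sqrt W$, which is (4).

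Finally, $W$ and its first and second partial derivatives in $u$ are fixed linear combinations of the products $w_iw_j$. Replacing $u$ by $u'$ multiplies each $w_n$ by at most $e^b$. Thus (5) follows from (7). ∎

### B. Proof of Lemma 2

Put $\lambda=1-\rho$ and $Q_u=P_u-\pi_u$. By invariance, $Q_u^k=P_u^k-\pi_u$ and $P_uQ_u^k=Q_u^{k+1}$ for $k\ge1$. Assumption 1 gives $\|Q_u^k\|\le2\lambda^k$, and this also holds for $Q_u^0=I$.

The map $u\mapsto\pi_u$ is Lipschitz, because $\|\pi_u-\pi_{u'}\|=\sum_n|\pi_u(E_n)-\pi_{u'}(E_n)|$ and the partial derivatives of $\pi_u(E_n)$ are bounded by 1 in absolute value. By Assumption 2, $u\mapsto Q_u$ is Lipschitz as well. Consequently,

$$\|Q_{u'}^k-Q_u^k\|=\Big\|\sum_{j=0}^{k-1}Q_{u'}^j\,(Q_{u'}-Q_u)\,Q_u^{k-1-j}\Big\|\le Ck\lambda^k\|u'-u\|.\tag{8}$$

For $k\ge1$ define

$$F_k(u,x)=\langle\nabla W(u),(Q_u^kR)(x)\rangle,$$

with $Q_u^k$ acting on each coordinate of $R$. The expectation in the lemma equals $\mathbb EF_1(u^{(t)},x_t)$. Changing one factor of $F_k$ at a time and using (5) and (8), we obtain, for $u,u'\in\Pi$ with $\|u'-u\|\le b$,

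$$|F_k(u',x)-F_k(u,x)|\le Ck\lambda^k\,(1+W(u))\,\|u'-u\|.\tag{9}$$

Let $1\le s\le t$. Conditioning on the history up to time $s-1$ gives $\mathbb EF_k(u^{(s-1)},x_s)=\mathbb EF_{k+1}(u^{(s-1)},x_{s-1})$. Since $\|u^{(s)}-u^{(s-1)}\|\le\eta_s\le b$, Equation (9) yields

$$\big|\mathbb EF_k(u^{(s)},x_s)-\mathbb EF_{k+1}(u^{(s-1)},x_{s-1})\big|\le Ck\lambda^kM_t\,\eta_s .$$

Take $s=t+1-k$ and sum over $k=1,\dots,t$. The differences telescope, and $|F_{t+1}(u^{(0)},x_0)|\le C\lambda^{t+1}$. Therefore

$$|\mathbb EF_1(u^{(t)},x_t)|\le C\lambda^{t+1}+CM_t\sum_{k=1}^tk\lambda^k\,\eta_{t+1-k}.\tag{10}$$

For $s=t+1-k$ we have $t+1=s+k\le2sk$, so $\eta_s\le b/s\le2bk/(t+1)$. The lemma follows because $\sum_kk^2\lambda^k<\infty$ and $\lambda^{t+1}\le C/(t+1)$. ∎

### C. Proof of Proposition 1

*The recursion.* By (1), (5) and Taylor's formula,

$$W(u^{(t+1)})\le W(u^{(t)})+\eta_{t+1}\langle\nabla W(u^{(t)}),R(x_{t+1})\rangle+C\eta_{t+1}^2\big(1+W(u^{(t)})\big).$$

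Taking expectations and applying (3) and Lemma 2, we get

$$m_{t+1}\le\Big(1-\frac{2\eta_{t+1}}N\Big)m_t+\frac{CM_t}{(t+1)^2}.$$

In particular, $M_{t+1}\le\big(1+C/(t+1)^2\big)M_t$. The product of these factors converges, so $M_t$ is bounded. This proves (6).

*Part 1.* Write $d_t=\|u^{(t)}-u^\star\|$. Summing (6) gives $\sum_t\eta_{t+1}m_t<\infty$. By (4),

$$\mathbb E\sum_t\eta_{t+1}d_t^2<\infty.\tag{11}$$

Since $|d_{t+1}-d_t|\le\eta_{t+1}$, the mean value theorem gives

$$|d_{t+1}^3-d_t^3|\le3\eta_{t+1}(d_t+\eta_{t+1})^2\le6\eta_{t+1}d_t^2+6\eta_{t+1}^3 .$$

Thus $\sum_t|d_{t+1}^3-d_t^3|$ has finite expectation. It follows that $\mathbb E\sup_td_t^3<\infty$, which is 1(a), and that $d_t$ converges almost surely. Where the limit is positive, the series in (11) diverges, because $\sum_t\eta_t=\infty$. The limit is therefore zero almost surely, which is 1(b).

*Part 2.* Choose $a>1$ and an integer $t_0\ge a$ such that $2\eta_{t+1}/N\ge a/(t+1)$ for all $t\ge t_0$. Choose $B\ge C_0/(a-1)$ so large that $tm_t\le B$ for all $t\le t_0$. If $t\ge t_0$ and $tm_t\le B$, then (6) gives

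$$(t+1)\,m_{t+1}\le(t+1-a)\frac Bt+\frac{C_0}t=B-\frac{(a-1)B-C_0}t\le B.$$

By induction, $m_t\le B/t$ for all $t\ge1$. Equation (4) now gives $\mathbb E\|u^{(t)}-u^\star\|^2\le16N^2B/t$. ∎
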